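\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage{algorithmic}
\usepackage{algorithm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Near-Optimal Equilibria of the Roman Domination Game in Polylogarithmically Many LOCAL Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Roman domination problem asks for a cheapest deployment of troops with backups on a network of $n$ vertices. Chen, Tang, Zhang and Chen modelled it as a potential game, and stated bounds of $O(n)$ rounds for reaching a Nash equilibrium (NE) and $O(n^2)$ rounds for reaching an enhanced NE. Both kinds of equilibria can be $\Omega(n)$ times heavier than an optimal solution. In this paper, the speed and the quality are improved together in the LOCAL model, where message size and local computation are unrestricted. Firstly, for $1/n\le\eps<1/2$, we define $\eps$-stable solutions. Each of them is an exact NE, admits no feasible private contract, and has weight at most $1+\eps$ times the optimum. Secondly, we show that on every graph and from every initial profile, an $\eps$-stable solution can be reached in $O(\eps^{-1}\log^3 n)$ rounds with high probability, and in $\widetilde O(\eps^{-1}\log^4 n)$ rounds deterministically. Unlike the known bounds for general local potential problems, these bounds do not depend on the maximum degree. Thirdly, for fixed $\eps$, polynomial local computation suffices on planar graphs (with randomization) and on unit disk graphs, where an $\eps$-stable solution is computed in $O(\log^* n)$ rounds. Finally, we prove that computing any NE needs $\Omega(\log n)$ rounds, and that unilateral improvements need $\Omega(n)$ rounds, both in the worst case.
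\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} {\em minimum Roman domination} (MinRD) problem takes its name from a rule attributed to emperor Constantine: a legion may leave to defend a neighboring region only if a second legion stays behind \cite{Stewart}. On a graph, each vertex receives zero, one or two troops, every empty vertex must have a neighbor with two troops, and the total number of troops is to be minimized. The same requirement arises when servers or sensors are placed with backups.

The problem was formalized in \cite{Cockayne}. In \cite{Pagourtzis}, a logarithmic approximation is given for general graphs, together with an approximation scheme for planar graphs. These algorithms are centralized. In a multi-agent system, one would like the vertices to find a solution by themselves, and to have no incentive to leave it afterwards. Game theory has been used for this purpose in several domination problems, for example in \cite{Yen}.

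In \cite{CTZC}, Chen, Tang, Zhang and Chen introduce the {\em Roman domination game} (RDG). They prove that every {\em Nash equilibrium} (NE) is a strong minimal Roman dominating function and is Pareto-optimal, and that their synchronous algorithm GSA reaches an NE in $O(n)$ rounds. They also propose an algorithm EGSA, which adds private contracts between neighbors, and state that it reaches an {\em enhanced NE} (ENE) in $O(n^2)$ rounds. Two questions remain. Can an equilibrium be reached in far fewer rounds than it may take to cross the network? Can its weight be close to the optimum?

The {\sc Local} model \cite{Linial} is a standard setting for such questions, and in \cite{Hirvonen} it is used to study convergence in graphical games. The closest earlier work is that of Balliu {\em et al.} \cite{Balliu} on local potential problems. Applied to the RDG on a graph of maximum degree $\Delta$, their method finds an NE in $\Delta^{O(1)}\log^6 n$ randomized rounds or $\Delta^{O(1)}\widetilde O(\log^8 n)$ deterministic rounds, where $\widetilde O$ hides powers of $\log\log n$. They also show that a dependence on $\Delta$ is unavoidable for general potentials, since a locally optimal cut needs $\Omega(\min\{\Delta,\sqrt n\})$ rounds. In \cite{GKM,ChangLi}, covering integer programs, which include MinRD, are approximated within $1+\eps$ in polylogarithmic time, but the output need not be an equilibrium. In \cite{KMNW}, a local approximation scheme is designed for domination in unit disk graphs. To our knowledge, no $o(n)$ bound was known for finding an NE of the RDG on general graphs.

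The main contributions of this paper are as follows; see also Table \ref{tab:compare}. Throughout, $1/n\le\eps<1/2$.
\begin{itemize}
\item We define {\em $\eps$-stable} solutions. Each of them is an ENE and a $(1+\eps)$-approximation. It cannot be made lighter by adding fewer than $1/\eps$ troops, however many troops are withdrawn in exchange.

\item We give two {\sc Local} algorithms that reach an $\eps$-stable solution on every graph and from every initial profile. The randomized one takes $O(\eps^{-1}\log^3 n)$ rounds and the deterministic one takes $\widetilde O(\eps^{-1}\log^4 n)$ rounds (Theorems \ref{thm:rand} and \ref{thm:det}). These are the main results.

\item Unlike GSA, these algorithms use large messages, and they may use exponential local computation. For fixed $\eps$, we make the computation polynomial on planar graphs, with the same randomized bound. On unit disk graphs, starting from a profile of our choice, we obtain polynomial computation and $O(\log^* n)$ deterministic rounds, which is optimal.

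\item We prove that finding any NE needs $\Omega(\log n)$ rounds, so its {\sc Local} complexity on general graphs is $\log^{\Theta(1)}n$. For $\eps\ge n^{-1/2}$, finding an $\eps$-stable solution needs $\Omega(\eps^{-1}\log n)$ rounds.

\item The contracts of \cite{CTZC} need a feasibility check, without which an ENE may fail to exist. In this paper, ENE is always meant with this check. We show that EGSA with the check needs $\Theta(n)$ rounds in the worst case.
\end{itemize}

\begin{table}[t]
\centering
\caption{Bounds on General Graphs, for Fixed $\eps$}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Algorithm & Equilibrium & Ratio & Rounds\\
\midrule
GSA \cite{CTZC} & NE & -- & $O(n)$\\
EGSA \cite{CTZC} & ENE & -- & $O(n^2)$\\
\cite{Balliu}, rand. & NE & -- & $\Delta^{O(1)}\log^6 n$\\
\cite{Balliu}, det. & NE & -- & $\Delta^{O(1)}\widetilde O(\log^8 n)$\\
\cite{ChangLi}, rand. & -- & $1+\eps$ & $\widetilde O(\log n)$\\
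Theorem \ref{thm:rand}, rand. & ENE & $1+\eps$ & $O(\log^3 n)$\\
Theorem \ref{thm:det}, det. & ENE & $1+\eps$ & $\widetilde O(\log^4 n)$\\
\bottomrule
\end{tabular}
\end{table}

Two ideas are taken from \cite{Balliu}: to improve a solution inside clusters while the required gain rises from phase to phase, and to protect earlier phases by a growth argument. The notion of stability is a one-sided version of the condition in Ekeland's variational principle \cite{Ekeland}. The degree disappears from our bounds because two Roman dominating functions can be joined along a boundary at a cost that counts troops rather than edges. The exponent $3$ comes from showing that one global measure of instability halves in expectation in each phase.

The rest of the paper is arranged as follows. Section \ref{sec:model} describes the game and defines stability. Section \ref{sec:theory} studies equilibria and the moves of coalitions. Section \ref{sec:alg} presents and analyzes the algorithms. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:concl} concludes.

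\section{The Roman Domination Game and Stable Solutions}\label{sec:model}

\subsection{Preliminaries}

Let $G=(V,E)$ be a graph on $n$ vertices. Write $\bar N_{v,s}$ for the set of vertices within distance $s$ of $v$, and $\bar N_v=\bar N_{v,1}$. For $X\subseteq V$, let $X^+=\bigcup_{v\in X}\bar N_{v,2}$. The diameter of a vertex set is measured by distances in $G$.

A {\em profile} is a vector $C=(c_v)\in\{0,1,2\}^V$, and its {\em weight} is $|C|=\sum_v c_v$. A vertex is {\em white}, {\em gray} or {\em black} if its value is $0$, $1$ or $2$, respectively. A vertex $x$ is {\em free} if $\bar N_x$ has no black vertex. It is a {\em private vertex} of $v$ if $v$ is the only black vertex of $\bar N_x$; here $x=v$ is allowed.

\begin{definition}[Roman dominating function (RDF)]
{\rm A vertex is {\em dominated} if it is not white or has a black neighbor. A profile is an RDF if all vertices are dominated. The minimum weight of an RDF is $\gamma_R(G)$, and an RDF of this weight is a G-RDF.}
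\end{definition}

Whether $x$ is dominated depends only on the values on $\bar N_x$, and raising these values keeps $x$ dominated.

In the {\sc Local} model, each vertex knows $n$, its degree, its initial value and a unique $O(\log n)$-bit identifier. In one round, it exchanges messages of arbitrary size with its neighbors and performs any computation.

\subsection{Roman Domination Game}

The players of the RDG \cite{CTZC} are the vertices, and the strategy of $v$ is $c_v$. Let $m_x(C)=1$ if $x$ is free, and $m_x(C)=0$ otherwise. After scaling by a positive constant, the utility of $v$ is
$$
u_v(C)=-\lambda c_v^2-\sum_{x\in\bar N_v}(2-c_x)m_x(C),
$$
where $\lambda$ is a constant with $2/3<\lambda<3/4$. A player {\em can improve} if changing only its own strategy strictly raises its utility. An NE is a profile in which no player can improve.

Two results of \cite{CTZC} will be used. First, every NE is Pareto-optimal and is a {\em strong minimal} RDF (S-RDF). The latter means that no lighter RDF arises from lowering one value, or from making one vertex black and its gray neighbors white. Second,
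$$
\pi(C)=-\lambda\sum_{v\in V}c_v^2-\sum_{v\in V}(2-c_v)m_v(C)
$$
is an exact potential, and each round of GSA that starts outside an NE raises $\pi$ by at least $\kappa=\min\{3\lambda-2,3-4\lambda\}$. In such a round, a player $v$ plays a best response if it has the smallest identifier among the players of $\bar N_{v,2}$ that can improve.

\begin{definition}[Private contract and ENE]\label{def:ene}
{\rm Let $v$ be white in an NE. Consider the $n_1$ gray neighbors of $v$, and the $n_2$ black neighbors $y$ of $v$ whose private vertices other than $y$ are all adjacent to $v$. If $n_1+2n_2\ge3$, then $v$ has a {\em private contract}, which makes $v$ black and these $n_1+n_2$ vertices white. The contract is {\em feasible} if the result is an RDF. An ENE is an NE with no feasible contract.}
\end{definition}

EGSA runs GSA, and executes one contract whenever it reaches an NE that has one. Feasibility is not tested in the arXiv version of \cite{CTZC}. Section \ref{sec:ne} shows why it has to be.

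\subsection{Stable Solutions}

For profiles $C=(c_v)$ and $D=(d_v)$, the numbers of troops {\em removed} from and {\em added} to a set $X$ in passing from $C$ to $D$ are
\begin{align*}
r_X(C,D)&=\sum_{v\in X}\max\{c_v-d_v,0\},\\
a_X(C,D)&=\sum_{v\in X}\max\{d_v-c_v,0\}.
\end{align*}
The subscript is omitted when $X=V$. Note that $r(C,D)-a(C,D)=|C|-|D|$.

\begin{definition}[$\eps$-stable RDF]
{\rm An RDF $C$ is {\em $\eps$-stable} if $r(C,D)\le(1+\eps)\,a(C,D)$ for every RDF $D$.}
\end{definition}

\section{Theoretical Analysis}\label{sec:theory}

This section first describes the NEs in combinatorial terms. It then shows that stable solutions are equilibria, and analyzes the step on which both algorithms are built.

\subsection{Nash Equilibrium}\label{sec:ne}

Call a profile {\em tidy} if its gray vertices are exactly its free vertices.

\begin{lemma}\label{lem:ne}
Every NE is tidy. In a tidy profile,
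\begin{itemize}
\item[(i)] a non-black player $v$ can improve if and only if $\bar N_v$ contains at least three free vertices;
\item[(ii)] a black player can improve if and only if it has at most one private vertex.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $v$, and let $P$ be the set of $x\in\bar N_v$ such that $\bar N_x\setminus\{v\}$ has no black vertex. This set does not depend on $c_v$. Let $e=1$ if $v\in P$ and $e=0$ otherwise, and let $s=\sum_{x\in P\setminus\{v\}}(2-c_x)$. The losses $-u_v$ of the strategies $0,1,2$ are
$$
s+2e,\qquad \lambda+s+e,\qquad 4\lambda .
$$
So $1$ is strictly better than $0$ if $e=1$, and strictly worse if $e=0$. A non-black $v$ is free exactly when $e=1$, and a black vertex is never free. Hence every NE is tidy.

Now let the profile be tidy. If $v$ is not black, it can gain only by becoming black. The set $P$ consists of the free vertices of $\bar N_v$, which are gray, so the loss of $v$ is $|P|+\lambda e$. Since $2+\lambda<4\lambda<3$, (i) follows.

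If $v$ is black, then $P$ is its set of private vertices, and those other than $v$ are white. The losses of $0$ and $1$ are $2|P|$ and $2|P|+\lambda-e$. If $|P|\ge2$, both are at least $3+\lambda>4\lambda$. If $|P|\le1$, the first is at most $2<4\lambda$. This proves (ii).
\end{proof}

For a graph $H$ without isolated vertices, let $\widehat H$ be obtained by adding, for every edge $xy$, four new vertices adjacent to exactly $x$ and $y$. Call them the {\em connectors} of $xy$.

\begin{lemma}\label{lem:vc}
In every NE on $\widehat H$, no vertex is gray and the black vertices form a minimal vertex cover of $H$.
\end{lemma}
\begin{proof}
Suppose that neither end of an edge $xy$ of $H$ is black. A black connector of $xy$ has two private vertices, one of which is $x$ or $y$. So at most one connector of $xy$ is black. Then $x$ has three free neighbors, contrary to Lemma \ref{lem:ne}.

Thus the black vertices of $H$ form a vertex cover, and every closed neighborhood in $\widehat H$ contains one of them. Hence no vertex is free, and a black connector would have no private vertex. Finally, a black vertex of $H$ whose neighbors in $H$ are all black would have no private vertex, so the cover is minimal.
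\end{proof}

Let $H$ be a triangle $xyz$. By Lemma \ref{lem:vc}, every NE on $\widehat H$ has exactly two black vertices, say $x$ and $y$. Their private vertices are the connectors of $xz$ and $yz$, so $z$ has a contract with $n_2=2$. This contract leaves the connectors of $xy$ undominated. Without the feasibility check, this graph would therefore have no ENE.

An ENE can also be far from optimal. Take three vertices $x,y,z$ and $m\ge2$ disjoint paths $p_ib_iq_i$, and join every $b_i$ to $x$, every $p_i$ to $y$ and every $q_i$ to $z$. Make all $b_i$ black, $y$ and $z$ gray, and the rest white. This profile is an NE by Lemma \ref{lem:ne}, and every white vertex has $n_1\le1$ and $n_2=0$. It is thus an ENE of weight $2n/3$, whereas $\gamma_R(G)\le6$.

\subsection{Quality of Stable Solutions}

\begin{theorem}\label{thm:stable}
Let $C$ be an $\eps$-stable RDF with $\eps<1/2$. Then
\begin{itemize}
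\item[(i)] $|C|\le(1+\eps)\gamma_R(G)$;
\item[(ii)] every RDF $D$ with $|D|<|C|$ has $a(C,D)\ge1/\eps$;
\item[(iii)] $C$ is an ENE.
\end{itemize}
\end{theorem}
\begin{proof}
Stability says that $|C|-|D|\le\eps\,a(C,D)$ for every RDF $D$. This gives (i) because $a(C,D)\le|D|$, and (ii) because weights are integers.

By (ii), no lighter RDF can be obtained while adding at most two troops. Every free vertex is gray since $C$ is an RDF, and a gray vertex that is not free could be made white. So $C$ is tidy.

Suppose that $\bar N_v$ has three free vertices. Make $v$ black and its free neighbors white. If $v$ was white, this adds two troops and removes at least three. If $v$ was gray, it adds one and removes at least two. Next, suppose that a black vertex $v$ has at most one private vertex. Make $v$ white, and then make that private vertex, if there is one, gray. In each case the result is a lighter RDF and at most two troops are added, which is impossible. So $C$ is an NE by Lemma \ref{lem:ne}.

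A feasible contract would add two troops and remove at least three. Hence $C$ is an ENE.
\end{proof}

A G-RDF $C$ has $r(C,D)\le a(C,D)$ for every RDF $D$, so it is $\eps$-stable. Write $S_\eps$ for the set of $\eps$-stable RDFs, and use the same notation for the other classes.

\begin{corollary}
$S_{\text{\rm G-RDF}}\subseteq S_\eps\subseteq S_{\rm ENE}\subseteq S_{\rm NE}\subseteq S_{\text{\rm S-RDF}}$, and every member of $S_\eps$ is Pareto-optimal.
\end{corollary}

\subsection{Moves of Coalitions}

For RDFs $C,D$ and a set $X\subseteq V$, the {\em splice} $C[D,X]$ is the profile that equals $D$ on $X$, the pointwise maximum of $C$ and $D$ on $X^+\setminus X$, and $C$ elsewhere.

\begin{lemma}\label{lem:splice}
The splice $F=C[D,X]$ is an RDF, with $r(C,F)=r_X(C,D)$ and $a(C,F)=a_{X^+}(C,D)$.
\end{lemma}
\begin{proof}
Let $x\in V$. If $\bar N_x\cap X=\emptyset$, then $F\ge C$ on $\bar N_x$. Otherwise $\bar N_x\subseteq X^+$, so $F\ge D$ on $\bar N_x$. In both cases $x$ is dominated. The two identities are read off from the definition.
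\end{proof}

Coalitions will try to save troops, but will be charged a {\em fee} $\delta\in[0,1)$ for each troop they remove. The {\em gain} of passing from $C$ to $D$ is
\begin{align*}
g_\delta(C,D)&=(1-\delta)\,r(C,D)-a(C,D)\\
&=|C|-|D|-\delta\,r(C,D).
\end{align*}
Since $r$ satisfies the triangle inequality,
\begin{equation}\label{eq:super}
g_\delta(C,D)\ge g_\delta(C,C')+g_\delta(C',D).
\end{equation}

\begin{definition}[Coalition step]
{\rm Let $C$ be an RDF, and let $\K$ be a family of disjoint vertex sets, called {\em coalitions}. Let $\K^\circ$ be the set of vertices $v$ such that $\bar N_{v,2}$ lies in a single coalition. A profile $D$ is {\em admissible} if it agrees with $C$ outside the coalitions and $d_v\ge c_v$ for all $v\notin\K^\circ$. A {\em $(\K,\delta)$-step} replaces $C$ by an admissible RDF $C'$ that maximizes $g_\delta(C,C')$.}
\end{definition}

\begin{lemma}\label{lem:local}
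If all coalitions have diameter at most $L\ge1$, then a $(\K,\delta)$-step can be performed in $O(L)$ rounds. Its gain is non-negative, and it does not increase the weight of any coalition.
\end{lemma}
\begin{proof}
If $\bar N_x$ misses $\K^\circ$, then $x$ is dominated in every admissible profile. Otherwise $\bar N_x$ lies in one coalition. So each remaining constraint involves a single coalition. The gain is a sum over vertices, and hence the maximization splits into one independent problem per coalition. One member collects the values and incident edges of all members, solves this problem, and announces the result. Each coalition $K$ has the option of changing nothing, so $a_K(C,C')\le(1-\delta)r_K(C,C')$.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that a $(\K,\delta)$-step turns $C$ into $C'$, and let $D$ be any RDF. Then
\begin{itemize}
\item[(i)] $g_\delta(C,C')\ge(1-\delta)\,r_{\K^\circ}(C,D)-a(C,D)$;
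\item[(ii)] $(1-\delta)\,r_X(C',D)\le a_{X^+}(C',D)$ for all $X\subseteq\K^\circ$;
\item[(iii)] $a_X(C,C')\le(1-\delta)\,r_{X^+}(C,C')$ for all $X\subseteq V$.
\end{itemize}
\end{lemma}
\begin{proof}
Each part compares $C'$ with a splice, which is an RDF by Lemma \ref{lem:splice}.

(i) The splice $C[D,\K^\circ]$ is admissible, and its gain is at least the right-hand side.

(ii) The splice $F=C'[D,X]$ agrees with $C'$ outside the coalitions, and $F\ge C'$ outside $\K^\circ$. So $F$ is admissible, and $g_\delta(C,F)\le g_\delta(C,C')$. By \eqref{eq:super}, $g_\delta(C',F)\le0$, which is the stated inequality.

(iii) Each value of $F=C'[C,X]$ is that of $C$ or that of $C'$, so $F$ is admissible. It arises from $C'$ by cancelling the additions on $X$ and the removals on $X^+$. Therefore
$$
g_\delta(C,F)-g_\delta(C,C')=a_X(C,C')-(1-\delta)r_{X^+}(C,C'),
$$
and the left-hand side is at most $0$.
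\end{proof}

\section{Algorithm Design and Analysis}\label{sec:alg}

This section presents the {\em Randomized Coalition Algorithm} (RCA) and the {\em Deterministic Coalition Algorithm} (DCA). Both begin by making every free white vertex gray, which takes one round and gives an RDF $C^{(0)}$. They then perform coalition steps with rising fees. By Lemma \ref{lem:local}, all later profiles are RDFs and their weights never increase. The section ends with a sharper analysis of EGSA.

\subsection{Randomized Coalition Algorithm}

The coalitions are formed by the clustering of Miller, Peng and Xu \cite{MPX}. We include the short proof of the form that is needed.

\begin{lemma}\label{lem:mpx}
Let $0<\eta<1$ and $L=\lceil 8\eta^{-1}\ln(2n/\eta)\rceil$. In $O(L)$ rounds one can compute a random partition $\K$ of $V$ such that each part lies within distance $L$ of some vertex, its {\em center}, and $\Pr[v\in\K^\circ]\ge1-\eta$ for every $v$.
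\end{lemma}
\begin{proof}
Each vertex $x$ draws an independent exponential variable $\xi_x$ of rate $\beta=\eta/8$. Each vertex $v$ joins the center $x$ that maximizes $\min\{\xi_x,L\}-\dist(x,v)$, with ties broken by identifiers. The value for $x=v$ is non-negative, so the center is within distance $L$.

Fix $v$, and let $Z_x=\xi_x-\dist(x,v)$ for $x$ in the component of $v$. For all real $t$, $\Pr[\xi_x>t+4]\ge e^{-4\beta}\Pr[\xi_x>t]$. Condition on the variables other than $\xi_x$, and then sum over $x$. It follows that, with probability at least $e^{-4\beta}\ge1-\eta/2$, the largest $Z_x$ exceeds all others by more than $4$. With probability at least $1-ne^{-\beta L}\ge1-\eta/2$, no $\xi_x$ exceeds $L$. When both events occur, all of $\bar N_{v,2}$ joins the same center.
\end{proof}

RCA is given in Algorithm \ref{alg:rca}, where $\alpha\ge1$ is any constant.

\begin{algorithm}[h]
\caption{Randomized Coalition Algorithm (RCA)}\label{alg:rca}
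\begin{algorithmic}[1]
\STATE $T\leftarrow\lceil\log_2(8n^{\alpha+1}/\eps)\rceil$, $\eta\leftarrow\eps/(12T)$
\STATE Make all free white vertices gray, obtaining $C^{(0)}$
\FOR{$t=1,\dots,T$}
\STATE Draw a new partition $\K_t$ by Lemma \ref{lem:mpx}
\STATE Get $C^{(t)}$ from $C^{(t-1)}$ by a $(\K_t,(3t-1)\eta)$-step
\ENDFOR
\STATE Output $C^{(T)}$
\end{algorithmic}
\end{algorithm}

Progress is measured by the largest gain available to all players together,
$$
\phi_\delta(C)=\max\{g_\delta(C,D): D\text{ is an RDF}\}.
$$
Clearly $0\le\phi_\delta(C)\le2n$. The algorithm never computes this quantity.

\begin{lemma}\label{lem:half}
Let $C$ be an RDF, $\delta\ge0$ and $\delta+3\eta<1$. Let $\K$ be a random partition with $\Pr[v\in\K^\circ]\ge1-\eta$ for all $v$. If a $(\K,\delta+2\eta)$-step turns $C$ into $C'$, then
$$
\E[\phi_{\delta+3\eta}(C')]\le\tfrac12\,\phi_\delta(C).
$$
\end{lemma}
\begin{proof}
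Write $g=g_{\delta+2\eta}(C,C')$ and $r=r(C,C')$. Before $\K$ is drawn, fix an RDF $D$ that attains $\phi_{\delta+3\eta}(C)$. By Lemma \ref{lem:step}(i),
\begin{align}
\E[g]&\ge(1-\delta-2\eta)(1-\eta)\,r(C,D)-a(C,D)\nonumber\\
&\ge g_{\delta+3\eta}(C,D)=\phi_{\delta+3\eta}(C).\label{eq:capture}
\end{align}
By \eqref{eq:super},
\begin{align*}
\phi_{\delta+3\eta}(C')&\le\phi_{\delta+3\eta}(C)-g_{\delta+3\eta}(C,C')\\
&=\phi_{\delta+3\eta}(C)-g+\eta r.
\end{align*}
Taking expectations and using \eqref{eq:capture} gives $\E[\phi_{\delta+3\eta}(C')]\le\eta\,\E[r]$. Finally, $g\ge0$, so every outcome satisfies
$$
\phi_\delta(C)\ge g_\delta(C,C')=g+2\eta r\ge2\eta r .
$$
The lemma follows.
\end{proof}

\begin{theorem}\label{thm:rand}
Let $1/n\le\eps<1/2$. On every graph and from every initial profile, RCA takes $O(\eps^{-1}\log^3n)$ {\sc Local} rounds. With probability at least $1-n^{-\alpha}$ its output is $\eps$-stable, and hence is an ENE of weight at most $(1+\eps)\gamma_R(G)$.
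\end{theorem}
\begin{proof}
There are $T=O(\log n)$ steps. By Lemmas \ref{lem:local} and \ref{lem:mpx}, each takes $O(\eta^{-1}\log n)=O(\eps^{-1}\log^2n)$ rounds.

Apply Lemma \ref{lem:half} to step $t$, conditionally on $C^{(t-1)}$, with $\delta=3(t-1)\eta$. Since $3T\eta=\eps/4$, induction gives
$$
\E[\phi_{\eps/4}(C^{(T)})]\le2n\cdot2^{-T}\le\tfrac{\eps}{4}\,n^{-\alpha}.
$$
If $C^{(T)}$ is not $\eps$-stable, then there is an RDF $D$ for which $r=r(C^{(T)},D)$ exceeds $(1+\eps)a(C^{(T)},D)$. In particular $r\ge1$, and
$$
\phi_{\eps/4}(C^{(T)})\ge\Big(1-\frac\eps4-\frac1{1+\eps}\Big)r\ge\frac\eps4 .
$$
By Markov's inequality, this happens with probability at most $n^{-\alpha}$. Theorem \ref{thm:stable} gives the last assertion.
\end{proof}

\subsection{Deterministic Coalition Algorithm}

An {\em $(R,\chi)$-decomposition} is a partition of $V$ into clusters, each with a label in $\{1,\dots,\chi\}$, such that distinct clusters with the same label are at distance more than $2R$. DCA, given in Algorithm \ref{alg:dca}, treats each label once. The separation makes the coalitions of each step disjoint.

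\begin{algorithm}[h]
\caption{Deterministic Coalition Algorithm (DCA)}\label{alg:dca}
\begin{algorithmic}[1]
\STATE Compute an $(R,\chi)$-decomposition; $\eta\leftarrow\eps/(4\chi)$
\STATE Make all free white vertices gray, obtaining $C^{(0)}$
\FOR{$t=1,\dots,\chi$}
\STATE $\K_t\leftarrow\{\bigcup_{v\in Q}\bar N_{v,R}: Q\text{ is a cluster with label }t\}$
\STATE Get $C^{(t)}$ from $C^{(t-1)}$ by a $(\K_t,t\eta)$-step
\ENDFOR
\STATE Output $C^{(\chi)}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dca}
Let $M\ge1$ and $k=\lceil\eta^{-1}\ln(2\chi M)\rceil$. Suppose that $R\ge8k$, and that every $C^{(t)}$ has weight at most $M$ on every ball $\bar N_{v,R+2}$. Then $C^{(\chi)}$ is $\eps$-stable.
\end{lemma}
\begin{proof}
Note that $(1-\eta)^k\chi M\le1/2$. We first show that later steps do not disturb the surroundings of a cluster.

\begin{claim}\label{cl:freeze}
If the cluster of $v$ has label $j$, then $C^{(\chi)}$ and $C^{(j)}$ agree on $\bar N_{v,4k}$.
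\end{claim}

Put $B_s=\bar N_{v,s}$, so that $B_s^+=B_{s+2}$. Count all later removals and additions in $B_s$ by
\begin{align*}
W(s)&=\sum_{t>j}r_{B_s}(C^{(t-1)},C^{(t)}),\\
A(s)&=\sum_{t>j}a_{B_s}(C^{(t-1)},C^{(t)}).
\end{align*}
Every later fee is at least $(j+1)\eta$. So Lemma \ref{lem:step}(iii) gives, for all $s\ge0$,
\begin{equation}\label{eq:AW}
A(s)\le(1-(j+1)\eta)\,W(s+2).
\end{equation}

At a vertex $x$, the total of the later removals exceeds $r_{\{x\}}(C^{(j)},C^{(\chi)})$ by some $z_x\ge0$. The total of the later additions exceeds $a_{\{x\}}(C^{(j)},C^{(\chi)})$ by the same $z_x$, since both counts have the same net change. For $s\le R-2$ we have $B_s\subseteq\K_j^\circ$. Lemma \ref{lem:step}(ii), applied to step $j$ with $D=C^{(\chi)}$, then gives
\begin{align}
(1-j\eta)W(s)&\le(1-j\eta)\,r_{B_s}(C^{(j)},C^{(\chi)})+\sum_{x\in B_s}z_x\nonumber\\
&\le a_{B_{s+2}}(C^{(j)},C^{(\chi)})+\sum_{x\in B_{s+2}}z_x\nonumber\\
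&=A(s+2).\label{eq:WA}
\end{align}
By \eqref{eq:AW} and \eqref{eq:WA}, $W(s)\le(1-\eta)W(s+4)$ for $s\le R-2$. Using this for $s=4k+2,4k+6,\dots,8k-2$ yields
$$
W(4k+2)\le(1-\eta)^kW(8k+2)\le(1-\eta)^k\chi M<1 .
$$
So $W(4k+2)=0$, and $A(4k)=0$ by \eqref{eq:AW}. The claim is proved.

Now write $C=C^{(\chi)}$ and fix an RDF $D$. All fees are at most $\eps/4$. By Claim \ref{cl:freeze} and Lemma \ref{lem:step}(ii), for every $v$ and every $X\subseteq\bar N_{v,4k-2}$,
\begin{equation}\label{eq:localstable}
(1-\eps/4)\,r_X(C,D)\le a_{X^+}(C,D).
\end{equation}
These inequalities are combined by ball growing. Below, $r$ and $a$ refer to the pair $(C,D)$.

Start with $Z=\{x:c_x>d_x\}$. While $Z$ is not empty, choose $v\in Z$ and put $Z_i=Z\cap\bar N_{v,4i}$. Some $i<k$ satisfies $r_{Z_i}\ge(1-\eta)r_{Z_{i+1}}$, since otherwise $1\le r_{Z_0}<(1-\eta)^kM<1$. Record $X=Z_i$, and delete $Z_{i+1}$ from $Z$.

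Each recorded set satisfies \eqref{eq:localstable}, and $\sum_Xr_X\ge(1-\eta)r$. Distinct recorded sets are at distance more than $4$, so the sets $X^+$ are disjoint. Hence
$$
a\ge(1-\eps/4)(1-\eta)\,r\ge(1-\eps/2)\,r\ge r/(1+\eps),
$$
as required.
\end{proof}

We use the following result of Ghaffari and Grunau \cite[Theorem 1.1]{GG}. In $\widetilde O(\log^2n)$ deterministic {\sc Local} rounds, the vertices of any graph can be split into $O(\log n)$ classes, so that each connected component of each class has diameter $O(\log n)$.

\begin{theorem}\label{thm:det}
Let $1/n\le\eps<1/2$. On every graph and from every initial profile, DCA with suitable $R$ and $\chi$ reaches an $\eps$-stable RDF in $\widetilde O(\eps^{-1}\log^4n)$ deterministic {\sc Local} rounds. The output is an ENE of weight at most $(1+\eps)\gamma_R(G)$.
\end{theorem}
\begin{proof}
Let $\chi=O(\log n)$ be the bound of \cite{GG} on the number of classes. Take $M=2n$ and $R=8k=O(\eps^{-1}\log^2n)$ in Lemma \ref{lem:dca}. Run the algorithm of \cite{GG} on the graph that joins vertices at distance at most $2R$ in $G$. This takes $R\cdot\widetilde O(\log^2n)$ rounds, and gives an $(R,\chi)$-decomposition with clusters of diameter $O(R\log n)$. By Lemma \ref{lem:local}, the $\chi$ steps take $O(R\log^2n)$ rounds in total. Lemma \ref{lem:dca} and Theorem \ref{thm:stable} complete the proof.
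\end{proof}

\subsection{Polynomial Local Computation}

Since $\gamma_R(G)$ is within a factor of two of the domination number, MinRD has no polynomial-time constant-factor approximation unless ${\rm P}={\rm NP}$ \cite{DS}. So polynomial local computation cannot be expected in Theorem \ref{thm:det}. It is possible on two natural classes, the second of which is the usual model of a sensor network.

\begin{theorem}\label{thm:poly}
Fix $0<\eps<1/2$. With polynomial local computation and messages of polynomial size, an $\eps$-stable RDF can be found
\begin{itemize}
\item[(i)] on planar graphs, from any initial profile, in $O(\log^3n)$ rounds with probability at least $1-n^{-\alpha}$;
\item[(ii)] on unit disk graphs, without coordinates and from a profile chosen by the algorithm, in $O(\log^*n)$ deterministic rounds.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) runs RCA with coalitions of logarithmic treewidth. Part (ii) runs DCA with constant $R$, $\chi$ and $M$. The full arguments are in the appendix.
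\end{proof}

\subsection{A Linear Bound for EGSA}

Here, as in \cite{CTZC}, a round of EGSA is one iteration of its outer loop. It consists of one round of GSA or the execution of one contract.

\begin{theorem}\label{thm:egsa}
If EGSA executes only feasible contracts, then it reaches an ENE from any initial profile in $O(n)$ rounds.
\end{theorem}
\begin{proof}
An RDF with $b$ black and $y$ gray vertices has $-\pi\le4\lambda b+(\lambda+1)y$, with equality if it is tidy. A feasible contract leads from an NE to an RDF. So it raises $\pi$ by at least
$$
4\lambda(n_2-1)+(\lambda+1)n_1 .
$$
Since $n_1+2n_2\ge3$, this is at least $3-\lambda$ if $n_2=0$, at least $\lambda+1$ if $n_2=1$, and at least $4\lambda$ if $n_2\ge2$. All three numbers exceed $\kappa$. Thus every round raises $\pi$ by at least $\kappa$ until an ENE is reached. As $-3n\le\pi\le0$, there are at most $3n/\kappa$ such rounds.
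\end{proof}

\section{Lower Bounds}\label{sec:lower}

This section shows that unilateral improvements cannot achieve the above bounds, and that no algorithm can take fewer than logarithmically many rounds on general graphs.

In a given profile, call a neighbor $y$ of $x$ {\em leaf-like at $x$} if every neighbor of $y$ other than $x$ is non-black and has a black neighbor other than $y$. A leaf attached to $x$ is always leaf-like at $x$.

\begin{lemma}\label{lem:force}
In an NE, a vertex $x$ with four leaf-like neighbors is black.
\end{lemma}
\begin{proof}
Suppose that $x$ is not black. If a leaf-like neighbor $y$ is black, then its private vertices lie in $\{x,y\}$, so $x$ is one of them by Lemma \ref{lem:ne}. Hence at most one of the four is black. The others are free, contrary to Lemma \ref{lem:ne}(i).
\end{proof}

\subsection{Unilateral Improvements}

\begin{theorem}\label{thm:unilateral}
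For every $n=9m+5$ with $m\ge1$, there are an $n$-vertex graph of maximum degree at most $8$ and an initial profile with the following property. Any process in which, in each round, only players that can improve change their strategies needs more than $n/6$ rounds to reach an NE.
\end{theorem}
\begin{proof}
Take vertices $x_0,\dots,x_m$, and attach four leaves to $x_0$. For each $i<m$, add four internally disjoint paths $x_i\,p\,q\,x_{i+1}$.

Consider any NE. By Lemma \ref{lem:force}, $x_0$ is black. If $x_i$ is black, then a vertex $p$ next to it could have only $q$ as a private vertex, so $p$ is not black. The four vertices $q$ are then leaf-like at $x_{i+1}$, and $x_{i+1}$ is black. Hence $x_m$ is black in every NE.

Initially, let all vertices $p$ be black, let $x_m$ and the four leaves be gray, and let the rest be white. This profile is tidy, and each $p$ has the private vertices $p$ and $q$. By Lemma \ref{lem:ne}, only $x_0$ can improve. The utility of $v$ depends only on the strategies in $\bar N_{v,2}$. By induction, a player that moves in round $t$ is within distance $2(t-1)$ of $x_0$. Since $\dist(x_0,x_m)=3m$, at least $3m/2+1>n/6$ rounds are needed.
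\end{proof}

EGSA behaves as GSA until it first reaches an NE. So the linear bounds of \cite{CTZC} for GSA and of Theorem \ref{thm:egsa} for EGSA are both tight.

\subsection{Arbitrary Algorithms}

Part (ii) below subdivides edges to gain the factor $1/\eps$, as in the known lower bounds for approximate vertex cover; see \cite{ChangLi} and the references there.

\begin{theorem}\label{thm:lower}
The following hold in the {\sc Local} model.
\begin{itemize}
\item[(i)] Finding an NE with probability more than $1/2$ needs $\Omega(\log n)$ rounds, even on forests of maximum degree $5$.
\item[(ii)] For $n^{-1/2}\le\eps<1/2$, finding an $\eps$-stable RDF with probability more than $1/2$ needs $\Omega(\eps^{-1}\log n)$ rounds, even on graphs of maximum degree at most $15$.
\item[(iii)] Finding an NE deterministically needs $\Omega(\log^*n)$ rounds on unit disk graphs.
\end{itemize}
\end{theorem}
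\begin{proof}
(i) Consider an NE on the complete $4$-ary tree of height $h$, and number the levels from $0$ at the leaves. Suppose that the vertices of level $3i$ are leaf-like at their parents, as holds for $i=0$. Then level $3i+1$ is black by Lemma \ref{lem:force}. A vertex of level $3i+2$ could have only its parent as a private vertex, so it is not black. Hence the vertices of level $3i+3$ are leaf-like at their parents. It follows that the root is black if $h\equiv1\pmod3$, and is not black if $h\equiv2\pmod 3$.

Choose $h=\Theta(\log n)$ with $h\equiv1\pmod3$, such that the trees of heights $h$ and $h+1$ can each be padded to $n$ vertices by a disjoint path. Give their common top part the same identifiers, and start from the all-white profile. After fewer than $h-1$ rounds, the output of the root has the same distribution in both forests. So the algorithm fails on one of them with probability at least $1/2$.

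(ii) By (i) and Theorem \ref{thm:stable}, we may assume $\eps\le1/3$. Let $\ell$ be the largest odd integer with $\ell\le1/(3\eps)$. Take a rooted tree whose internal vertices have degree $3$ and whose leaves have depth $h$. Replace each edge by a path of length $\ell$, and call the result $H$. Let $S^*$ be the bipartition class of $H$ that contains no leaf. The root lies in $S^*$ exactly when $h$ is odd.

We claim that the black set $S$ of any $\eps$-stable RDF on $\widehat H$ equals $S^*$. By Theorem \ref{thm:stable} and Lemma \ref{lem:vc}, $S$ is a minimal vertex cover of $H$ and no vertex is gray. Since $S^*$ is a vertex cover, it suffices to show that $X=S^*\setminus S$ is empty. The set $Y$ of neighbors of $X$ in $H$ lies in $S\setminus S^*$. Comparing with the RDF that is black on $S^*$ and white elsewhere gives
\begin{equation}\label{eq:XY}
|Y|\le(1+\eps)|X|.
\end{equation}

Suppose that $X\ne\emptyset$. Let $Q$ be a component of the forest formed by the edges of $H$ that meet $X$. Let it contain $s$ vertices of $X$, of which $t$ have degree $3$ and the others have degree $2$. Then $Q$ has $2s+t$ edges, and so it has $s+t+1$ vertices of $Y$.

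Since $\ell$ is odd, each subdivided edge has exactly one end in $S^*$. So deleting the degree-$3$ vertices of $S^*$ cuts $H$ into pieces with at most $3(\ell-1)/2$ vertices of $S^*$ each. The same deletion cuts $Q$ into $2t+1$ parts, each inside one piece. Hence
$$
s\le t+\tfrac32(2t+1)(\ell-1)<3\ell(t+1)\le(t+1)/\eps .
$$
Thus $Q$ has more than $(1+\eps)s$ vertices of $Y$. Summing over all $Q$ contradicts \eqref{eq:XY}, and the claim holds.

The graph $\widehat H$ has $O(\ell2^h)$ vertices, and $\ell\le\sqrt n$. So heights $h$ and $h+1$ can be compared as in (i), with $h=\Theta(\log n)$. The root is black in exactly one of the two graphs, and it cannot tell them apart in fewer than $h\ell-1$ rounds.

(iii) Cycles are unit disk graphs. By Lemma \ref{lem:ne}, an NE on a long cycle has no three consecutive black vertices and no five consecutive non-black vertices. A maximal independent set is then found in $O(1)$ further rounds, by a greedy choice first in the black runs and then in the other runs. Finding such a set needs $\Omega(\log^*n)$ rounds \cite{Linial}.
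\end{proof}

\section{Conclusion}\label{sec:concl}

In the {\sc Local} model, an exact equilibrium of the Roman domination game whose weight is within $1+\eps$ of the optimum can be reached on every graph in $\eps^{-1}\log^{O(1)}n$ rounds. Logarithmically many rounds are necessary for any equilibrium, and unilateral improvements may need linearly many. Two questions are left open. One is the exact exponent of $\log n$, which lies between $1$ and $3$ for randomized algorithms. The other is whether an NE, with no guarantee on its weight, can be found on all graphs in polylogarithmically many rounds with short messages and polynomial local computation.

\appendices
\section{Proof of Theorem \ref{thm:poly}}

\begin{proof}[Proof of (i)]
We use Baker's layering \cite{Baker}. In each step of RCA, apply Lemma \ref{lem:mpx} with $\eta/2$ in place of $\eta$, and put $w=\lceil8/\eta\rceil=O(\log n)$. Each center $x$ draws $o$ uniformly from $\{0,\dots,w-1\}$, and splits its part according to the value of $\lfloor(\dist(x,v)+o)/w\rfloor$. A ball $\bar N_{v,2}$ inside the part is split with probability at most $4/w\le\eta/2$. So the refined partition satisfies the hypothesis of Lemma \ref{lem:half}, and the proof of Theorem \ref{thm:rand} applies unchanged.

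In a planar graph, $w$ consecutive breadth-first layers induce a subgraph of treewidth $O(w)$. Hence each coalition $K$ induces such a subgraph. By the proof of Lemma \ref{lem:local}, its task is to choose one of at most three values per vertex, maximizing a sum of vertex terms, so that certain prescribed vertices are dominated within $G[K]$. The standard dynamic program for domination solves this in time $2^{O(w)}n^{O(1)}=n^{O(1)}$, including the construction of a tree decomposition \cite{Cygan}. Its state records, for each vertex of a bag, the value and whether a black neighbor has been seen.
\end{proof}

\begin{proof}[Proof of (ii)]
In a unit disk graph, an independent set has at most $p(s)=(2s+1)^2$ vertices in any ball $\bar N_{v,s}$, by comparing areas. A maximal independent set $I$ can be found deterministically in $O(\log^*n)$ rounds without coordinates \cite{SW}. Let $C^{(0)}$ be black on $I$ and white elsewhere, which is an RDF. Let $R\ge2$ be a constant to be fixed below, and put $q=2R+2$.

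{\em The decomposition.} We label $I$ in phases $j=1,2,\dots$ by ball carving, as in \cite{LS}. At the start of a phase, let $Z$ be the set of unlabelled vertices of $I$. Process the vertices $v\in I$ in some order. If $v$ is still in $Z$, put $Z_i=Z\cap\bar N_{v,iq}$ and take the least $i\ge0$ with $|Z_{i+1}|\le2|Z_i|$. Make $Z_i$ a cluster with label $j$, and delete $Z_{i+1}$ from $Z$. Since $2^i\le|Z_i|\le p(iq)$, we have $(i+1)q\le b$ for some $b=O(R\log R)$. Clusters of the same phase are at distance more than $q$.

The sets deleted in a phase partition the vertices that were unlabelled at its start. Each has diameter at most $2b$, and at most half of it stays unlabelled. So the number of unlabelled vertices of $I$ in $\bar N_{x,s}$ after the phase is at most half of their number in $\bar N_{x,s+2b}$ before it. After $\chi$ phases, $\bar N_{x,0}$ therefore has at most $2^{-\chi}p(2b\chi)$ such vertices. This is less than $1$ for some $\chi=O(\log R)$, and then all of $I$ is labelled. Each vertex outside $I$ joins the cluster of a neighbor in $I$. The result is an $(R,\chi)$-decomposition with clusters of diameter at most $2b+2$.

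To obtain the order, join two vertices of $I$ if their distance is at most $2b$. This graph has constant degree, so it can be properly colored with constantly many colors in $O(\log^*n)$ rounds \cite{Linial}. Process one color at a time. Vertices of the same color have disjoint balls of radius $b$ and can act simultaneously. Thus all phases together take a constant number of rounds.

{\em The steps.} Run DCA from $C^{(0)}$. Its coalitions have diameter at most $L=2b+2+2R$, and no step increases the weight of a coalition. So the weight of $C^{(t)}$ on $\bar N_{x,s}$ is at most the weight of $C^{(t-1)}$ on $\bar N_{x,s+L}$. By induction it is at most $2p(s+\chi L)$. We may therefore take $M=2p(R+2+\chi L)=R^{O(1)}$ in Lemma \ref{lem:dca}. Then $k=O(\eps^{-1}\log^2R)$, so $R\ge8k$ holds for a sufficiently large $R$ that depends only on $\eps$. With this $R$, the output is $\eps$-stable, and the $\chi$ steps take a constant number of rounds.

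Finally, each coalition holds at most $2p(L+\chi L)$ troops both before and after its move. This is a constant, so the best move is found by examining $n^{O(1)}$ candidates.
\end{proof}

\end{document}
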